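\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}

\title{\bf Online Learning with Adversaries: A Supermartingale Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh, Reiffers-Masson, and Thoppe proposed an asynchronous algorithm for estimating a mean $\mu$ from linear measurements, some of which come from adversaries. We give a short proof of their theorem that it converges to $\mu$ almost surely. The proof applies the Robbins--Siegmund theorem to the squared distance from a small ball around $\mu.$ It needs no boundedness argument, no convergence rate, and no separation of timescales. Their theorem also asserts an iterated-logarithm bound for the auxiliary iterates. We show that this bound is false under the printed assumptions, and we prove it directly under added conditions. For the polynomial stepsizes they suggest, these conditions are necessary and sufficient.
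\end{abstract}

\section{Introduction}
In asynchronous federated learning, a server revises its estimate each time a single client reports. If some clients lie, the server has no batch of simultaneous reports against which to check them. Ganesh, Reiffers-Masson, and Thoppe \cite{GRT} address this for mean estimation by giving the clients redundant linear measurements and letting the server take sign-based steps. Their main theorem assumes the redundancy condition of \cite{FTD} and makes three claims: a limiting Differential Inclusion (DI) is globally stable, the estimates $y_n$ of the honest measurement means obey an iterated-logarithm bound, and the server's iterates $x_n$ converge to the true mean $\mu$ almost surely.

The proof in \cite{GRT} imports the rate of $(y_n)$ from Pelletier \cite{Pel}. It uses this rate and a family of stopped martingales to bound $(x_n),$ and then checks the eleven hypotheses of a two-timescale theorem of Yaji and Bhatnagar \cite{YB}. We know of two closely related later works. Roy et al.\ \cite{Roy} obtain rates in expectation for an averaged and projected variant, and refer to \cite{GRT} for almost sure convergence. Paul et al.\ \cite{Paul} study a variant for smooth optimization. They obtain boundedness from an almost-supermartingale inequality, but again rely on \cite{YB} for convergence.

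This paper makes the following contributions.
\begin{enumerate}
\item \textbf{Convergence}: We prove the first and third claims under weaker assumptions than those of \cite{GRT}. The only probabilistic tool is the Robbins--Siegmund form of the supermartingale convergence theorem \cite{RS}.

\item \textbf{Correction}: The second claim cannot be proved as printed. It can fail when the samples have only a finite variance, even for the stepsizes suggested in \cite{GRT}. The convergence proof there depends on this claim, while ours does not.

\item \textbf{Rate}: We prove the corrected second claim from the same tool and the Borel--Cantelli lemmas, without quoting any law of the iterated logarithm.
\end{enumerate}

Several ingredients are borrowed. The drift bounds \eqref{e:eta} and \eqref{e:drift} are essentially those of \cite[Lemma~2]{GRT}, and we reprove them. Using the squared distance from a ball goes back to the treatment of Dvoretzky's theorem in \cite{RS}. Liu, Xie, and Zhang \cite{LXZ} recently used the squared distance from an interval to handle non-summable errors, which is also our purpose. Truncation followed by exponential moments is the classical route to iterated-logarithm bounds, and time-varying exponential Lyapunov functions for stochastic approximation appear in \cite{CMZ}.

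\section{Setup, Algorithm, and Main Result}
We recall the model and algorithm of \cite{GRT}, state the theorem, and explain why one of its parts has to be amended.

\textbf{Setup}: The random vector $X \in \bR^d$ has mean $\mu$ and finite second moments. A known matrix $A$ has rows $a_1^T, \ldots, a_p^T,$ one for each agent. Put $Y = AX$ and $W = Y - \bE[Y].$ An unknown set $M$ of at most $m$ agents is adversarial. Let $\cF_n$ be the history up to time $n,$ and write $\bE_n = \bE[\,\cdot \mid \cF_n].$ At time $n+1,$ a uniform index $i_{n+1} \in \{1, \ldots, p\}$ and a copy $X_{n+1}$ of $X$ are drawn independently of each other and of $\cF_n.$ Agent $i = i_{n+1}$ then reports $Y_{n+1}(i).$ This equals $a_i^T X_{n+1}$ if $i \in M^c,$ and is an arbitrary $\cF_{n+1}$-measurable real number if $i \in M.$

\textbf{Algorithm}: Fix any $x_0 \in \bR^d$ and $y_0 \in \bR^p.$ With $u_i$ the $i$-th coordinate vector and $\sign(0) = 0,$ the server computes
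\begin{equation}\label{e:alg}
\begin{aligned}
x_{n+1} &= x_n + \alpha_n\, a_{i_{n+1}} \sign\big(y_n(i_{n+1}) - a_{i_{n+1}}^T x_n\big),\\
y_{n+1} &= y_n + \beta_n \big[Y_{n+1}(i_{n+1}) - y_n(i_{n+1})\big] u_{i_{n+1}}.
\end{aligned}
\end{equation}

\textbf{Assumptions}: The following are in force throughout.
\begin{enumerate}
\item \textbf{Observation matrix}: For every $z \neq 0$ and every $S \subseteq \{1, \ldots, p\}$ of size $m,$
\begin{equation}\label{e:robust}
\sum_{i \in S^c} |a_i^T z| > \sum_{i \in S} |a_i^T z|.
\end{equation}
\item \textbf{Stepsize}: The sequences $(\alpha_n)$ and $(\beta_n)$ are deterministic, positive, square-summable, and not summable. Also, $1 \geq \beta_0 \geq \beta_1 \geq \cdots.$
\end{enumerate}
Let $t_n = \sum_{k=0}^n \beta_k$ and, once $t_n > 1,$ let
\[
\gamma_n = \sqrt{\beta_n \ln t_n}, \qquad w_n = \gamma_n/\beta_n.
\]
In \cite{GRT}, it is further assumed that $(\alpha_n)$ decreases, $\alpha_n/\beta_n \to 0,$ and $\sum_n \alpha_n \gamma_n < \infty.$ We use none of this. For the rate of $(y_n),$ and only there, we use the regularity conditions
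\begin{equation}\label{e:R}
\kappa := \limsup_{n \to \infty} \Big(\frac{1}{\beta_n} - \frac{1}{\beta_{n-1}}\Big) < \frac{2}{p}, \qquad
\max_{i \in M^c} \bE|W(i)|^{2+\delta} < \infty \ \text{ for some } \delta > 0, \tag{R}
\end{equation}
and the tail condition
\begin{equation}\label{e:T}
\max_{i \in M^c} \sum_n \bP\big(|W(i)| > K w_n\big) < \infty \ \text{ for some } K \geq 1. \tag{T}
\end{equation}

Let $h(x)$ be the set of vectors $\frac1p \sum_{i=1}^p \lambda_i a_i$ such that $\lambda_i = \sign(a_i^T(\mu - x))$ when $i \in M^c$ and $a_i^T(\mu - x) \neq 0,$ and $\lambda_i \in [-1,1]$ otherwise. We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_{M^c}^2 = \sum_{i \in M^c} y(i)^2,$ and $s^+ = \max\{s, 0\}.$

\begin{theorem}\label{thm:main}
Under the two assumptions above, we have the following.
\begin{enumerate}
\item The DI $\dot{x}(t) \in h(x(t))$ has $\mu$ as its only equilibrium, and $\mu$ is globally asymptotically stable.

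\item $\|y_n - \bE[Y]\|_{M^c} \to 0$ a.s. If \eqref{e:R} and \eqref{e:T} hold, then there is a deterministic $\Lambda > 0$ with
\begin{equation}\label{e:rate}
\limsup_{n \to \infty} \frac{\|y_n - \bE[Y]\|_{M^c}}{\gamma_n} \leq \Lambda \qquad \text{a.s.}
\end{equation}
If \eqref{e:T} fails, then this limit superior is infinite a.s.

\item $x_n \to \mu$ a.s.
\end{enumerate}
\end{theorem}

Statements~1 and 3 are those of \cite[Theorem~1]{GRT}. Statement~2 there asserts \eqref{e:rate} without \eqref{e:R} or \eqref{e:T}. However, the result of \cite{Pel} from which it is deduced has hypotheses of its own; see also its generalization \cite[Theorem~2.1]{TK}. For $\beta_n = b n^{-\beta},$ these ask for a moment of some order above $2/\beta,$ and for $b > p/2$ when $\beta = 1.$ They imply \eqref{e:R} and, by Markov's inequality, \eqref{e:T}.

\subsection{Motivation for the Added Conditions}
The stepsizes suggested in \cite{GRT} have $\beta_n = (n+1)^{-\beta}$ with $1/2 < \beta < 1,$ when indexed from $0.$ Here $\kappa = 0$ and $w_n \asymp n^{\beta/2}\sqrt{\ln n}.$ For large $s,$ the number of $n$ with $K w_n < s$ is therefore of order $s^{2/\beta}/(\ln s)^{1/\beta}.$ The series in \eqref{e:T} is the expectation of this count at $s = |W(i)|,$ so \eqref{e:T} is equivalent to
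\begin{equation}\label{e:moment}
\bE\bigg[\frac{|W(i)|^{2/\beta}}{\ln^{1/\beta}(2 + |W(i)|)}\bigg] < \infty \quad \text{for all } i \in M^c.
\end{equation}
Since $2/\beta > 2,$ this also implies \eqref{e:R}. Thus, \emph{for these stepsizes, \eqref{e:rate} holds if and only if \eqref{e:moment} does}. The same moment condition governs Lai's law for delayed sums \cite{Lai}.

The next two examples satisfy every assumption of \cite{GRT} and violate \eqref{e:rate}. In both, $d = m = 1,$ $p = 3,$ $a_1 = a_2 = a_3 = 1,$ and $M = \{3\}.$

\textbf{Heavy tails}: Take $\alpha_n = (n+1)^{-1}$ and $\beta_n = (n+1)^{-2/3}.$ Let $X$ be symmetric with $\bP(|X| > s) = s^{-5/2}$ for $s \geq 1.$ The variance is finite, but \eqref{e:moment} fails. Hence, the limit superior in \eqref{e:rate} is infinite a.s.

\textbf{Small stepsizes}: Take $X \equiv 0,$ $y_0(1) = 1,$ $\beta_n = b/(n+b)$ with $0 < b < 3/2,$ and $\alpha_n = \beta_n/\ln(n+3).$ Then $y_n(1) = \prod_{k<n} (1 - \beta_k \one\{i_{k+1} = 1\}).$ The series $\sum_k \beta_k(\one\{i_{k+1} = 1\} - 1/3)$ converges a.s., since $\sum_k \beta_k^2 < \infty.$ Taking logarithms gives $y_n(1) \asymp n^{-b/3}$ a.s.\ on $\{i_1 \neq 1\}.$ As $\gamma_n \asymp \sqrt{(\ln\ln n)/n},$ the bound \eqref{e:rate} fails. Here $\kappa = 1/b$ can be any number above $2/p,$ so the threshold in \eqref{e:R} cannot be raised.

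\section{Proof of Theorem~\ref{thm:main}}
We begin with the idea and the main tool. We then treat the DI, the convergence of the iterates, and the rate, in that order.

\subsection{Outline of the Supermartingale Analysis}
The drift of $x_n$ points towards $\mu$ whenever $\|x_n - \mu\|$ is large compared to the error in the honest coordinates of $y_n.$ That error tends to $0.$ Hence, the drift eventually points inwards everywhere outside any fixed ball around $\mu.$ A Lyapunov function that vanishes on the ball is thus affected by the error only finitely often, and the speed at which the error decays is irrelevant.

We use the following special case of \cite[Theorem~1]{RS}.

\begin{lemma}[Robbins--Siegmund]\label{lem:RS}
Let $V_n, P_n, Q_n$ be non-negative and $\cF_n$-measurable. Suppose that $\bE_n V_{n+1} \leq V_n - P_n + Q_n$ for all $n,$ and that $\sum_n Q_n < \infty$ a.s. Then, almost surely, $V_n$ has a finite limit and $\sum_n P_n < \infty.$
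\end{lemma}

\subsection{Analysis of the DI}
There is an $\eta > 0$ such that
\begin{equation}\label{e:eta}
\frac1p \sum_{i \in M^c} |a_i^T z| - \frac1p \sum_{i \in M} |a_i^T z| \geq \eta \|z\| \quad \text{for all } z \in \bR^d.
\end{equation}
Indeed, \eqref{e:robust} with some $S \supseteq M$ shows that the left side is positive on the unit sphere. It has a positive minimum there by compactness, and both sides are homogeneous.

\begin{proof}[Proof of Statement~1]
The map $h$ is bounded and has non-empty compact convex values. It is upper semicontinuous, since non-zero signs are locally constant and so $h(x') \subseteq h(x)$ for $x'$ near $x.$ Any DI with these properties has an absolutely continuous solution on $[0, \infty)$ from every initial point \cite[Chapter~2, Section~1]{AC}.

By \eqref{e:eta}, $(x - \mu)^T g \leq -\eta\|x - \mu\|$ for all $g \in h(x).$ Every solution thus satisfies $\frac{d}{dt}\|x(t) - \mu\|^2 \leq -2\eta\|x(t) - \mu\|$ for almost all $t,$ which gives
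\[
\|x(t) - \mu\| \leq \big(\|x(0) - \mu\| - \eta t\big)^+.
\]
This proves stability and global attraction, and rules out any other equilibrium. Finally, $0 \in h(\mu).$
\end{proof}

\subsection{Almost Sure Convergence of $(y_n)$ and $(x_n)$}\label{s:conv}
Let $e_n = y_n - A\mu$ and $z_n = x_n - \mu.$

\begin{proof}[Proof of the convergence in Statement~2]
Fix $i \in M^c.$ Put $I_{n+1} = \one\{i_{n+1} = i\},$ $W_{n+1} = a_i^T(X_{n+1} - \mu),$ and $\sigma^2 = \bE[W(i)^2].$ By \eqref{e:alg},
\begin{equation}\label{e:err}
e_{n+1}(i) = e_n(i) + \beta_n I_{n+1}\big(W_{n+1} - e_n(i)\big).
\end{equation}
Squaring and using $(1 - \beta_n)^2 \leq 1 - \beta_n,$ we get
\[
\bE_n\, e_{n+1}(i)^2 \leq e_n(i)^2 - \frac{\beta_n}{p}\, e_n(i)^2 + \sigma^2 \beta_n^2.
\]
By Lemma~\ref{lem:RS}, $e_n(i)^2$ converges and $\sum_n \beta_n e_n(i)^2 < \infty$ a.s. Since $\sum_n \beta_n = \infty,$ the limit is $0.$
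\end{proof}

\begin{proof}[Proof of Statement~3]
Write $z_{n+1} = z_n + \alpha_n v_{n+1},$ so that $\|v_{n+1}\| \leq C := \max_i \|a_i\|.$ For real $s$ and $u,$
\[
s \sign(u - s) = -|u - s| + u \sign(u - s) \leq -|s| + 2|u|.
\]
We use this for the honest agents and $|\sign| \leq 1$ for the others. With \eqref{e:eta}, this gives
\begin{equation}\label{e:drift}
\bE_n\, z_n^T v_{n+1} = \frac1p \sum_{i=1}^p a_i^T z_n \sign\big(e_n(i) - a_i^T z_n\big) \leq -\eta\|z_n\| + \varepsilon_n,
\end{equation}
where $\varepsilon_n := \frac2p \sum_{i \in M^c} |e_n(i)| \to 0$ a.s.

Fix $r > 0.$ Let $D_n = (\|z_n\| - r)^+$ be the distance from $z_n$ to the ball $\{\|z\| \leq r\}.$ Let $\rho_n = D_n/\|z_n\| \in [0,1],$ with $\rho_n = 0$ if $z_n = 0.$ The point $(1 - \rho_n) z_n$ lies in the ball, so $D_{n+1} \leq \|\rho_n z_n + \alpha_n v_{n+1}\|.$ Squaring and using \eqref{e:drift},
\begin{align*}
\bE_n D_{n+1}^2 &\leq D_n^2 + 2\alpha_n \rho_n \big(\varepsilon_n - \eta\|z_n\|\big) + C^2\alpha_n^2\\
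&\leq D_n^2 - \eta\alpha_n D_n + \alpha_n (2\varepsilon_n - \eta r)^+ + C^2\alpha_n^2.
\end{align*}
The second line holds because $\rho_n\|z_n\| = D_n,$ and because $\|z_n\| > r$ whenever $\rho_n > 0.$ Almost surely, $(2\varepsilon_n - \eta r)^+$ is non-zero only finitely often. By Lemma~\ref{lem:RS}, $D_n$ converges and $\sum_n \alpha_n D_n < \infty$ a.s. Since $\sum_n \alpha_n = \infty,$ the limit is $0.$ Hence, $\limsup_n \|z_n\| \leq r$ a.s., and taking $r = 1, \frac12, \frac13, \ldots$ finishes the proof.
\end{proof}

\subsection{Almost Sure Rate of $(y_n)$}\label{s:rate}
It remains to prove the two claims about \eqref{e:rate}. We work with one $i \in M^c$ at a time, keep the notation of \eqref{e:err}, and abbreviate $e_n(i)$ and $W(i)$ to $e_n$ and $W.$

\begin{proof}[Proof of \eqref{e:rate} under \eqref{e:R} and \eqref{e:T}]
We have $\beta_n/\beta_{n-1} \geq 1 - (\kappa + o(1))\beta_n$ and $\ln t_n - \ln t_{n-1} = o(\beta_n).$ Hence, $1 \leq w_n/w_{n-1} \leq 1 + (\kappa/2 + o(1))\beta_n.$ Also, $\beta_n t_n \leq \sum_k \beta_k^2 \leq \ln t_n$ for large $n.$ Fixing $0 < c < 1/p - \kappa/2,$ we can therefore choose $N$ such that, for $n \geq N,$
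\begin{equation}\label{e:weights}
(1 - \beta_n/p)\, w_n \leq (1 - c\beta_n)\, w_{n-1} \qquad \text{and} \qquad 3 \leq t_n \leq w_n^2.
\end{equation}

\emph{Step 1: Truncation.} Let $f_N = 0$ and $f_{n+1} = (1 - \beta_n/p) f_n + \beta_n \xi_{n+1}$ for $n \geq N,$ where
\[
\xi_{n+1} = I_{n+1} W_{n+1} \one\{|W_{n+1}| \leq K w_n\} - (I_{n+1} - 1/p)\, e_n \one\{|e_n| \leq 1\}.
\]
Without the two truncations, this is the recursion \eqref{e:err}. Almost surely, both are inactive for large $n,$ the first by \eqref{e:T} and Borel--Cantelli, and the second since $e_n \to 0.$ From then on, $e_{n+1} - f_{n+1} = (1 - \beta_n/p)(e_n - f_n).$ By \eqref{e:weights}, $w_{n-1}|e_n - f_n|$ is eventually non-increasing, and so it is bounded a.s.

\emph{Step 2: Exponential moments.} Write $\xi = \xi_{n+1}.$ Since $W$ is centered and $w_n \gamma_n = \ln t_n \geq 1,$
\[
|\bE_n \xi| \leq \bE\big[|W| \one\{|W| > K w_n\}\big] \leq \sigma^2/w_n \leq \sigma^2 \gamma_n.
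\]
Let $\theta = \delta/(4K)$ and $s = |\xi|/(2K w_n) \in [0,1].$ By \eqref{e:weights} and the convexity bound $w_n^s \leq 1 + s w_n,$
\[
\exp(\theta\gamma_n|\xi|) = t_n^{\delta s/2} \leq w_n^{\delta s} \leq (1 + |\xi|)^\delta.
\]
Now use $\exp(u) \leq 1 + u + u^2 \exp|u|$ and $|\xi| \leq 1 + |W_{n+1}|.$ With $B = \theta\sigma^2 + \theta^2\, \bE(2 + |W|)^{2+\delta} < \infty,$ we get
\begin{equation}\label{e:mgf}
\bE_n \exp(\pm\theta\gamma_n\xi) \leq 1 + B\gamma_n^2 \leq t_n^{B\beta_n}.
\end{equation}

\emph{Step 3: Lyapunov function.} Let $U_n = \cosh(\theta w_{n-1} f_n).$ Since $w_n f_{n+1} = (1 - \beta_n/p) w_n f_n + \gamma_n \xi_{n+1},$
\begin{align*}
\bE_n U_{n+1} &\leq \cosh\big((1 - c\beta_n)\,\theta w_{n-1} f_n\big)\, t_n^{B\beta_n} && \text{by \eqref{e:mgf} and \eqref{e:weights},}\\
&\leq U_n^{1 - c\beta_n} \big(t_n^{B/c}\big)^{c\beta_n} && \text{by concavity of } u \mapsto u^{1 - c\beta_n},\\
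&\leq U_n + c\beta_n t_n^{B/c} && \text{by the weighted AM--GM inequality.}
\end{align*}
Put $q = 2 + B/c$ and $V_n = U_n/t_{n-1}^q.$ Then $\bE_n V_{n+1} \leq V_n + c\beta_n/t_n^2,$ and $\beta_n/t_n^2 \leq 1/t_{n-1} - 1/t_n$ is summable. By Lemma~\ref{lem:RS}, $(V_n)$ is bounded a.s. Taking logarithms and using Step~1,
\[
w_{n-1}|e_n| \leq (q/\theta) \ln t_n + O(1) \qquad \text{a.s.}
\]
As $w_{n-1}\gamma_n \sim \ln t_n \to \infty,$ we obtain $\limsup_n |e_n|/\gamma_n \leq q/\theta$ a.s. The sum of these deterministic constants over $i \in M^c$ serves as $\Lambda.$
\end{proof}

\begin{proof}[Proof of the necessity of \eqref{e:T}]
If \eqref{e:T} fails then, for some $i \in M^c,$ the series there diverges for every $K.$ By the second Borel--Cantelli lemma, infinitely many of the independent events $\{I_{n+1} = 1,\ |W_{n+1}| > K w_n\}$ occur a.s. On each of them, \eqref{e:err} gives $|e_{n+1}| + |e_n| \geq \beta_n |W_{n+1}| > K\gamma_n.$ Since $\gamma_{n+1} \leq 2\gamma_n$ for large $n,$ it follows that $\limsup_n |e_n|/\gamma_n \geq K/3$ a.s. Now let $K \to \infty$ along the integers.
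\end{proof}

\section{Discussions and Future Directions}
The convergence of $(x_n)$ rests only on the drift bound \eqref{e:drift} and the consistency of the honest coordinates of $y_n.$ Any adapted, almost surely consistent estimator, such as each agent's sample mean, could therefore replace the second line of \eqref{e:alg}. We close with an extension and a limitation.

\textbf{Biased samples}: Suppose each honest agent $i$ adds a constant $b(i)$ to its reports. Then $\varepsilon_n \to \varepsilon := \frac2p \sum_{i \in M^c} |b(i)|$ a.s. The proof of Statement~3 applies unchanged to every $r > 2\varepsilon/\eta,$ and gives $\limsup_n \|x_n - \mu\| \leq 2\varepsilon/\eta$ a.s.

\textbf{Remaining cases of the rate}: Theorem~\ref{thm:main} decides whether \eqref{e:rate} holds, except when \eqref{e:T} holds and \eqref{e:R} fails. That case does not arise for the stepsizes suggested in \cite{GRT}. It does arise for stepsizes with abrupt drops, and for stepsizes of order $1/n$ when the samples have no moment beyond the second. The small-stepsize example shows that \eqref{e:T} alone is not sufficient, and we do not give a full characterization. We have also not tried to optimize $\Lambda.$

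\end{document}
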